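# THE STATISTICAL EFFICIENCY OF SINGLE-RUN OPTIMIZATION USING INFINITESIMAL PERTURBATION ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** With optimal step sizes, the "perturbation analysis Robbins-Monro single run" (PARMSR) algorithm for the $GI/GI/1$ queue has the same limiting variance for every update period. We compare this variance with the smallest one attainable by any procedure that does not know the interarrival and service distributions. The cost is the mean system time plus a known function of the parameter, all moments are finite, and the interarrival times have a bounded density. For a class of parameters that includes location and scale, the efficiency of the algorithm is at least $c_0\sqrt p$, where $p$ is the probability of waiting and $c_0>0$ is an absolute constant. The order $\sqrt p$ is best possible, and no such bound holds for arbitrary parameters. In heavy traffic the efficiency tends to $2/5$. Replaying the observed customers in random orders removes the loss.

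**Key words.** perturbation analysis, stochastic approximation, queueing theory, semiparametric efficiency, random walks

**AMS subject classifications.** 62L20, 60K25, 62G20, 60G50

## 1 Introduction

A main attraction of infinitesimal perturbation analysis (IPA) is that it can be applied to an operating system whose input distributions are unknown. One only needs to know how the control parameter $\theta$ acts on an observed service time. The PARMSR algorithm [18] feeds the resulting derivative estimates to a Robbins-Monro recursion, and so locates the optimizer $\theta^0$ from one sample path. Its convergence for the $GI/GI/1$ queue is proved in [5, 7, 13].

Tang, L'Ecuyer and Chen [19] determined its accuracy. Under their conditions (A1)–(A8) and with optimal step sizes, the estimate $\widehat\theta_N$ available after $N$ customers satisfies

$$\sqrt N(\widehat\theta_N-\theta^0)\xrightarrow{d}\mathcal N(0,\ s^2/M_1^2),\qquad s^2=\sigma^2/\overline\eta. \tag{1.1}$$

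Here $M_1$ is the second derivative of the objective at $\theta^0$, $\overline\eta$ is the mean number of customers in a busy period (BP), and $\sigma^2$ is the variance of the sum of the derivative estimates over a BP. The limit is the same whether $\theta$ is updated after every $L$ customers or after every BP.

This insensitivity suggests that $s^2/M_1^2$ might be a limit imposed by the data. Is it? If not, how much of the information in $N$ customers does the algorithm waste?

For independent samples from a fixed distribution, averaged stochastic approximation wastes nothing asymptotically; see Duchi and Ruan [6]. Time averages of a Markov chain are also efficient when the transition law is completely unknown [10]. A queue has more structure, since its inputs are i.i.d. Estimators built from the inputs are studied by Pitts [15] for waiting times, and by Schick and Wefelmeyer [16] for linear processes. The work closest to our question is that of Jenkins [12], who compared the direct and maximum likelihood estimators of the mean wait in the $M/M/1$ queue. Heavy-traffic variances of time averages are treated in [21]. For IPA-based optimization, recent results give the order of the error in $N$ [4, 14], a functional central limit theorem [14], and a comparison with a likelihood ratio estimator in the $M/M/1$ queue [3]. We know of no efficiency guarantee that is uniform over the input distributions.

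We give such a guarantee. We identify the best attainable variance constant $V/M_1^2$. For location and scale parameters, among others, we then prove that

$$c_0\sqrt p\ \le\ V/s^2\ \le\ 1, \tag{1.2}$$

where $p$ is the stationary probability of waiting. We assume a cost linear in the system time, finite moments and a bounded interarrival density. The constant $c_0$ does not depend on the moments, the density or the load. We do not evaluate it.

Section 2 describes the model, derives the information bound and shows that it is attained. Section 3 contains (1.2) and the examples that delimit it. Section 4 treats heavy traffic, and Section 5 concludes. The longer proofs are in the appendix.

## 2 The Information Bound for On-Line Optimization of a $GI/GI/1$ Queue

Let the interarrival times $v_i$ and the service times $x_i(\theta)=h(\theta,\xi_i)$ be generated by independent i.i.d. sequences $\{v_i\}$ and $\{\xi_i\}$, with $\theta\in D=[a,b]$. The function $h\ge0$ is known. The laws of $\xi_1$ and $v_1$ are not. Set

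$$X_i=x_i(\theta)-v_i,\qquad S_n=X_1+\dots+X_n,\qquad p_n=P\{S_n>0\},\qquad Y_i=\frac{dx_i(\theta)}{d\theta}.$$

We drop the index for a generic customer, and write $m=\mathrm EY$. The waiting times and the IPA derivatives of the system times obey

$$W_{n+1}=(W_n+X_n)^+,\qquad \alpha_{n+1}=\alpha_nI_{[W_{n+1}>0]}+Y_{n+1}.$$

Let $W$ be a stationary waiting time, and $p=P\{W>0\}$. The objective is $\overline J(\theta)=\mathrm E[W+x]+C(\theta)$, with $C$ known. We use the following conditions.

**(C1).** $h(\theta,\cdot)$ is one-to-one and $\partial h/\partial\theta=\Phi(\theta,h)$, where $\Phi$ is continuous and $0\le\Phi(\theta,x)\le b_0(1+x)$ for some $b_0$.

**(C2).** $x(b)$ and $v$ have finite moments of all orders, $v$ has a bounded density, and $\mathrm Ex(b)<\mathrm Ev$.

**(C3).** $C$ is continuously differentiable, $\overline J$ has a unique minimizer $\theta^0\in(a,b)$, and $f=\overline J'$ satisfies $f(\theta)=M_1(\theta-\theta^0)+O(|\theta-\theta^0|^2)$ with $M_1>0$.

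Differentiating Spitzer's formula $\mathrm EW=\sum_{n\ge1}\mathrm ES_n^+/n$ [17] gives

$$f(\theta)=\overline\alpha+C'(\theta),\qquad \overline\alpha=m+\sum_{n\ge1}\mathrm E[Y_1;\,S_n>0], \tag{2.1}$$

and $\overline\alpha$ is the stationary mean of $\alpha_n$. Let $\eta$ be the number of customers in a BP, and define

$$s^2=\frac1{\overline\eta}\,\mathrm E\Big[\Big(\sum_{j=1}^{\eta}(\alpha_j-\overline\alpha)\Big)^2\Big].$$

At $\theta^0$, this is the constant in (1.1).

For a function $g(x,v)$, put $\|g\|_*^2=\mathrm{Var}\,\mathrm E[g|x]+\mathrm{Var}\,\mathrm E[g|v]$. Thus $\|g\|_*$ is the $L^2$ norm of the projection of $g$ on the centered functions of the form $g_1(x)+g_2(v)$. Define

$$h_n(x,v)=\mathrm E\big[(Y_1+\dots+Y_n)I_{[S_n>0]}\,\big|\,x_1=x,\ v_1=v\big],$$

$$\psi=Y+\sum_{n\ge1}h_n,\qquad V=\|\psi\|_*^2. \tag{2.2}$$

Both $s^2$ and $V$ are defined at every $\theta$, and neither involves $C$. In the two theorems of this section they are evaluated at $\theta^0$.

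Whatever parameter values an on-line procedure applies, its output after $N$ customers is a function, possibly randomized, of $(\xi_i,v_i)_{i\le N}$. For bounded centered functions $g=(g_1,g_2)$ and small $u$, let $P_{u,g}$ give $(\xi,v)$ the density $(1+ug_1(\xi))(1+ug_2(v))$ with respect to the true law. Let $\theta^0_{u,g}$ be a corresponding optimizer.

**Theorem 2.1** *Under (C1)–(C3), every sequence of on-line procedures satisfies*

$$\sup_g\ \lim_{K\to\infty}\ \liminf_{N\to\infty}\ \sup_{|u|\le K/\sqrt N}N\,\mathrm E_{u,g}\big[(\widehat\theta_N-\theta^0_{u,g})^2\big]\ \ge\ V/M_1^2 .$$

The bound is attained by symmetrization, in the spirit of [16]. Use the first $o(N)$ customers to obtain $\widetilde\theta\in D$ with $\widetilde\theta-\theta^0=o_P(N^{-1/4})$. When (1.1) holds, a PARMSR run of $N^{2/3}$ customers suffices.

Permute the remaining $\xi_i$ at random, and independently the remaining $v_i$. Run an initially empty queue on these data with parameter $\widetilde\theta$, and average the $\alpha_n$. Let $\widehat\alpha$ be the mean of $r$ such replays, and set

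$$\widehat\theta_N=\widetilde\theta-\big(\widehat\alpha+C'(\widetilde\theta)\big)/M_1. \tag{2.3}$$

Like the optimal step sizes of [19], this uses $M_1$.

**Theorem 2.2** *Under (C1)–(C3), the estimator (2.3) satisfies $\sqrt N(\widehat\theta_N-\theta^0)=\zeta_N+o_P(1)$, where $\mathrm E\zeta_N=0$ and, for fixed $r$,*

$$\mathrm{Var}\,\zeta_N\to\frac1{M_1^2}\Big(V+\frac{s^2-V}{r}\Big).$$

*If $r\to\infty$ with $N$, then $\sqrt N(\widehat\theta_N-\theta^0)\xrightarrow{d}\mathcal N(0,V/M_1^2)$.*

The proof also shows that $V\le s^2$ at every $\theta$. We call $V/s^2$ the *efficiency* of the PARMSR algorithm. It is the fraction of the customers that the best procedure needs to reach the same asymptotic variance.

## 3 A Distribution-Free Bound on the Efficiency

We begin with an explicit form of the constant in (1.1) for a location parameter.

**Theorem 3.1** *If (C1)–(C2) hold and $Y\equiv1$, then $s^2=\sum_{n\ge1}n^2P\{S_n>0\}$.*

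*Proof.* Within a BP, $\alpha_j=j$. The sums $F_j=\sum_{i\le j}(i-\overline\alpha)$ satisfy

$$F_j^2-F_{j-1}^2=(j-\overline\alpha)^3+(\overline\alpha-\overline\alpha^2)(j-\overline\alpha).$$

Summing over $j\le\eta$ gives $s^2=\mathrm E(\alpha-\overline\alpha)^3$, where $\alpha$ has the stationary law $P\{\alpha=n+1\}=P\{\eta>n\}/\overline\eta$. By the Sparre Andersen–Spitzer identity [17],

$$\sum_{n\ge0}P\{\eta>n\}z^n=\exp\Big(\sum_{n\ge1}p_nz^n/n\Big).$$

So $\alpha-1$ is compound Poisson, with jumps of size $n$ at rate $p_n/n$. Its third cumulant is $\sum n^2p_n$. □

The main result needs one further condition, at the value of $\theta$ under consideration.

**(C4).** $\Phi(\theta,\cdot)$ is nondecreasing, $\Phi(\theta,2x)\le2\Phi(\theta,x)$ for all $x\ge0$, and $m>0$.

This covers a location parameter ($\Phi\equiv1$), a scale parameter ($\Phi=x/\theta$), and every nonnegative, nondecreasing, concave $\Phi$ with $m>0$.

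**Theorem 3.2** *There is an absolute constant $c_0>0$ such that, for every queue satisfying (C1), (C2), (C4) and $p>0$,*

$$c_0\sqrt p\ \le\ V/s^2\ \le\ 1 .$$

For instance, among all such queues in which at least one customer in ten waits, the loss is bounded by a single constant. The input distributions may be nearly deterministic, very bursty, or spread over many time scales.

The next result shows that the factor $\sqrt p$ and some condition on $\Phi$ are both needed.

**Theorem 3.3** *(i) There are queues with a location parameter, satisfying (C1)–(C2), along which $p\to0$ and $V/s^2=O(\sqrt p)$.*

*(ii) There are $M/GI/1$ queues satisfying (C1)–(C2), with $p=1/2$, for which $V/s^2$ is arbitrarily small.*

In example (i), a delay requires a rare service time to meet a rare interarrival time. The algorithm learns only from the meetings that occur, whereas an efficient procedure estimates the two probabilities separately.

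The proof of Theorem 3.2 distinguishes two causes of long BPs. One is a single exceptional input, which contributes comparably to $s^2$ and to $V$. The other is an accumulation of ordinary inputs. For this we show that the event $\{S_n>0\}$ is correlated with a sum of clipped inputs, whatever the distributions.

## 4 The Efficiency in Heavy Traffic

Near saturation the efficiency can be found exactly, and (C4) is not needed.

**Theorem 4.1** *Suppose that (C1)–(C2) hold, except that now $\mathrm Ex(\theta)<\mathrm Ev=\mathrm Ex(b)$ for $\theta<b$. Let $\varsigma^2=\mathrm{Var}\,x(b)+\mathrm{Var}\,v$, and assume $m_b=\mathrm E\Phi(b,x(b))>0$. Put $\varepsilon=\mathrm Ev-\mathrm Ex(\theta)$. As $\theta\uparrow b$,*

$$\varepsilon^6s^2\to\tfrac52m_b^2\varsigma^6,\qquad \varepsilon^6V\to m_b^2\varsigma^6,\qquad V/s^2\to\tfrac25 .$$

Combining this with Theorem 2.2, where $N\to\infty$ is taken first, gives the following.

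**Corollary 4.1** *In the setting of Theorem 4.1, as the optimizer approaches $b$, the efficiency of (2.3) with $r$ replays tends to $2r/(2r+3)$.*

Thus six replays halve the number of real customers needed in heavy traffic.

## 5 Conclusion

The variance constant shared by the update rules of [19] is not, in general, the best that the data allow. In heavy traffic it is too large by the factor $5/2$. Under (C4), however, it exceeds the optimum by at most an absolute constant times $p^{-1/2}$.

Our proof does not give a useful numerical value for $c_0$, and Theorem 4.1 shows only that $c_0\le2/5$. The best constant remains to be found. We have not treated costs that are nonlinear in the system time.

## 6 Appendix

We often use Harris's inequality: two coordinatewise nondecreasing functions of independent variables have nonnegative covariance.

Under (C1)–(C2), the inequalities of Rosenthal and Doob, applied on dyadic blocks, give for every $k$

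$$\sup_{\theta\in D}P\{S_n>0\text{ for some }n\ge l\}=O(l^{-k}). \tag{6.1}$$

The same holds uniformly under $P_{u,g}$ for small $u$. This justifies (2.1) and (2.2), and makes all the moments below finite.

**Proof of Theorem 2.1:**

Fix $g$, and let $f(\theta,u)$ be (2.1) under $P_{u,g}$. The $n$th term of the series equals $n^{-1}\mathrm E_{u,g}[(Y_1+\dots+Y_n)I_{[S_n>0]}]$. Its derivative in $u$ is jointly continuous in $(\theta,u)$, because $P\{S_n=0\}=0$. It is uniformly $O(n^{-2})$ by (6.1), and it equals $\mathrm E[h_n(g_1+g_2)]$ at $u=0$. Hence

$$f(\theta,u)=M_1(\theta-\theta^0)+u\,\mathrm E[\psi(g_1+g_2)]+o(|\theta-\theta^0|+|u|).$$

The objective is jointly continuous and $\theta^0$ is unique, so $\theta^0_{u,g}\to\theta^0$ as $u\to0$. Thus $\theta^0_{u,g}$ is a root of $f(\cdot,u)$ for small $u$, and

$$\theta^0_{u,g}=\theta^0-u\,\mathrm E[\psi(g_1+g_2)]/M_1+o(u).$$

The family $P_{u,g}$ is differentiable in quadratic mean, with Fisher information $\mathrm E(g_1+g_2)^2$. By the local asymptotic minimax theorem [20, Theorem 8.11], the limiting risk is at least the squared derivative of the target divided by the information. This ratio is

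$$\frac{(\mathrm E[\psi(g_1+g_2)])^2}{M_1^2\,\mathrm E(g_1+g_2)^2}.$$

Its supremum over bounded $g$ is $\|\psi\|_*^2/M_1^2$. □

**Proof of Theorem 2.2:**

Fix $\theta$, and let $\widehat\alpha_1$ be the result of one replay of $n$ customers. The permuted data are again i.i.d.

By (6.1), restarting the queue empty $l$ customers before customer $j$ changes $\alpha_j$ by $O(l^{-k})$ in $L^2$, uniformly in $\theta$. So the stationary autocovariances are uniformly summable and continuous in $\theta$, and the empty start changes $\sum_j\alpha_j$ by $O(1)$ in $L^2$. The sum of the autocovariances is the regenerative variance constant $s^2$. Therefore $s^2$ is continuous and, uniformly in $\theta$,

$$\mathrm E\widehat\alpha_1=\overline\alpha+O(1/n),\qquad n\,\mathrm{Var}\,\widehat\alpha_1\to s^2. \tag{6.2}$$

Let $\mathcal G$ be generated by the two unordered samples. The identity $\mathrm EW_j=\sum_{k<j}\mathrm ES_k^+/k$ holds for exchangeable increments [17], hence conditionally on $\mathcal G$. Differentiating it in $\theta$ gives

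$$\mathrm E[\widehat\alpha_1|\mathcal G]=\frac1n\sum_{i\le n}Y_i+\sum_{k<n}\Big(1-\frac kn\Big)U_k,\qquad U_k=\mathrm E[Y_1I_{[S_k>0]}|\mathcal G].$$

Each $U_k$ is a two-sample $U$-statistic. It is the conditional mean of an average over $\lfloor n/k\rfloor$ disjoint blocks, so $n\,\mathrm{Var}\,U_k\le2k\,\mathrm E[Y_1^2;S_k>0]$. The square roots of these bounds are uniformly summable. For fixed $k$, $U_k$ differs from its Hájek projection by $O(1/n)$ in $L^2$ [20, Chapter 12]. Consequently

$$\sqrt n\big(\mathrm E[\widehat\alpha_1|\mathcal G]-\mathrm E\widehat\alpha_1\big)=\frac1{\sqrt n}\sum_{i\le n}\big(\mathrm E[\psi|\xi_i]+\mathrm E[\psi|v_i]-2\mathrm E\psi\big)+o(1) \tag{6.3}$$

in $L^2$, uniformly in $\theta$. Together with (6.2), this proves $V\le s^2$. The replays are conditionally i.i.d. given $\mathcal G$, so $n\,\mathrm{Var}\,\widehat\alpha=V+(s^2-V)/r+o(1)$.

Now take $\theta=\widetilde\theta$, which is independent of the replayed data, and put $\zeta_N=-\sqrt N(\widehat\alpha-\mathrm E[\widehat\alpha|\widetilde\theta])/M_1$. By (C3) and (6.2),

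$$\widehat\theta_N-\theta^0=\zeta_N/\sqrt N+O(|\widetilde\theta-\theta^0|^2+1/N).$$

Since $\psi$ is $L^2$-continuous in $\theta$, the variance formula follows. If $r\to\infty$, then $\sqrt n(\widehat\alpha-\mathrm E[\widehat\alpha_1|\mathcal G])\to0$ in $L^2$, uniformly in $\theta$, and (6.3) gives the normal limit. □

In order to prove Theorem 3.2, we need five lemmas. Until the end of that proof, $\theta$ is fixed, the hypotheses of the theorem hold, and $\lesssim$ denotes an inequality up to an *absolute* constant. For real $y$, set

$$\tau(y)=\min\{n\ge0:\ y+S_n\le0\},\qquad R(y)=\mathrm E\tau(y),\qquad \varphi(y)=\sum_{n\ge0}P\{y+S_n>0\}.$$

The function $R$ is nondecreasing and subadditive. It vanishes for $y\le0$, and is at least 1 for $y>0$.

Take $W$ independent of $(x,v)$. It has the law of $\sup_{n\ge0}S_n$. By the Wiener–Hopf factorization [1, Chapter VIII], the measure $\sum_nP\{S_n\in\cdot\}$ is the convolution of the two ladder renewal measures. The ascending one is $\overline\eta$ times the law of $W$. By Wald's identity, the descending one gives mass $R(y)/\overline\eta$ to $(-y,0]$. Hence

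$$\varphi(y)=\mathrm ER(y+W)\ge R(y). \tag{6.4}$$

Put

$$Z=R(W),\qquad Z'=R(W+X),\qquad \kappa=\sum_{n\ge1}p_n,\qquad t=1+\kappa.$$

The variables $Z$ and $Z'$ have the same law. The $k$th customer of a BP is followed in that BP by $\tau(W_k+X_k)$ others, so averaging over a BP gives

$$\kappa=\mathrm E\varphi(X)=\mathrm EZ=\frac{\mathrm E[\eta(\eta-1)]}{2\overline\eta},\qquad p=1-\frac1{\overline\eta}\le\overline\eta-1=\mathrm ER(X)\le\kappa. \tag{6.5}$$

Let $x^*$ and $v^*$ be medians of $x$ and $v$. We measure exceptional inputs by

$$R_1=R(x-v^*),\qquad R_2=R(x^*-v),\qquad B_i=R_iI_{[R_i>10t]},\qquad B=B_1+B_2.$$

**Lemma 6.1** *The following estimates hold.*

*(i) $R(v^*-x^*)\le4t$ and $R(X)\le24t+B$.*

*(ii) $\mathrm{Var}\,\varphi(X)\le2\kappa$, $\ \mathrm EB^2\lesssim\kappa$, $\ \mathrm EB\lesssim\kappa/t$ and $P\{B>0\}\lesssim1/t$.*

*(iii) $\mathrm EZ^j\lesssim t^{j-1}\kappa+\mathrm EB^{j+1}$ for $j=2,3$.*

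*(iv) $\mathrm E\tau(y)^j\lesssim R(y)^j+\mathrm EZ^j$ for $j=2,3$.*

*Proof.* (i). Each descending ladder cycle starts with a step at most $x^*-v^*$ with probability at least $1/4$. Wald's identity gives $R(v^*-x^*)\le4\overline\eta\le4t$. By subadditivity, $R(X)\le R_1+R_2+4t\le24t+B$.

(ii). We have $\mathrm E[Z'|W]\ge(Z-1)^+$. By (6.4), independence and Jensen's inequality,

$$\mathrm{Var}\,\varphi(X)\le\mathrm E\,\mathrm{Var}(Z'|W)\le\mathrm EZ^2-\mathrm E[((Z-1)^+)^2]\le2\kappa.$$

The function $\varphi_1(x)=\mathrm E[\varphi(X)|x]$ has mean $\kappa$ and variance at most $2\kappa$, and $\varphi_1\ge R_1/2$. So $\varphi_1-\kappa\ge B_1/4$ when $B_1>0$, and $\mathrm EB_1^2\le32\kappa$. The same argument applies to $B_2$. The last two bounds follow because $B>10t$ whenever $B>0$.

(iii). We adapt an argument of Hoffmann-Jørgensen [11]. Realize $W$ as $\sup_nS_n$, and call $n$ a record if $S_n>\max_{k<n}S_k$. Let $u\ge60t$. Reversing the first $n-1$ steps shows that the expected number of records $n$ with $R(X_n)>u$ is

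$$\mathrm E[R(X);R(X)>u]\le\mathrm E[2B;2B>u].$$

Suppose there is no such record and $Z>3u$. The first $n$ with $R(S_n)>u$ is a record, so $R(S_n)\le2u$. The supremum of the walk restarted at $n$ must then have $R$-value above $u$. Therefore

$$P\{Z>3u\}\le P\{Z>u\}^2+\mathrm E[2B;2B>u].$$

Here $P\{Z>u\}\le\kappa/u\le1/60$. Integrating against $ju^{j-1}du$ over $u\ge60t$ gives

$$\mathrm EZ^j\le(180t)^{j-1}\kappa+\tfrac{27}{60}\mathrm EZ^j+27\,\mathrm E(2B)^{j+1},$$

which proves (iii).

(iv). This is Garsia's argument [8]. Write $\tau=\tau(y)$ and $R^*=R(y+\sup_nS_n)$. We have $\tau^j\le6\sum_{0\le n<\tau}(n+1)^{j-2}(\tau-n)$. By the Markov property, $\mathrm E\tau^j\le6\mathrm E[\tau^{j-1}R^*]$. Hölder's inequality gives $\|\tau\|_j\le6\|R^*\|_j\le6(R(y)+\|Z\|_j)$. □

We compare both $s^2$ and $V$ with

$$\Lambda=m^2t^2\kappa+t^2\,\mathrm{Var}\,Y+m^2\mathrm EB^4+\mathrm E[Y^2B^2].$$

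**Lemma 6.2** $s^2\lesssim\Lambda$.

*Proof.* (i). We first collect some moment bounds. Let $q_j=\mathrm E[YZ'^j]$. By Lemma 6.1(ii),

$$q_1=\overline\alpha-m=\mathrm E[Y\varphi(X)]\le m\kappa+(2\kappa\,\mathrm{Var}\,Y)^{1/2}. \tag{6.6}$$

Hence $tq_1^2\lesssim\Lambda$ and $mt^2q_1\lesssim\Lambda$. Lemma 6.1 and the Schwarz inequality give

$$m^2\mathrm EZ^3\lesssim\Lambda,\qquad m\mathrm E[YB^3]\le\Lambda,\qquad \mathrm E[YB]\lesssim\sqrt{\Lambda/t},\qquad \mathrm E[YB^2]\lesssim\sqrt{\Lambda t},$$

and also $m\mathrm EZ^2\le(\kappa m^2\mathrm EZ^3)^{1/2}\lesssim\sqrt{\Lambda t}$.

Since $Z'\le Z+24t+B$, we have $Z'^j\lesssim t^{j-1}Z'+Z^j+B^j$. As $Z$ is independent of $Y$, it follows that

$$q_2\lesssim\sqrt{\Lambda t},\qquad mq_3\lesssim\Lambda.$$

(ii). Next we show that $\mathrm EY^2\,\mathrm EZ^2\lesssim\Lambda$. Since $t\kappa\,\mathrm EY^2\le\Lambda$, it suffices by Lemma 6.1(iii) to bound $\mathrm EY^2\,\mathrm EB_i^3$ for $i=1,2$.

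Let $(\check Y,\check B_1)$ be an independent copy of $(Y,B_1)$. Both coordinates are nondecreasing functions of $x$, so

$$Y^2\check B_1^3\le Y\check Y\check B_1^3+Y^2B_1^2\check B_1.$$

The expectation of the right side is $\lesssim\Lambda$.

The variable $B_2$ is independent of $x$. If $x\le2x^*$, then (C4) gives $Y\le2\Phi(\theta,x^*)\le4m$. If $x>2x^*$, then $B_2\le R(x^*)\le R(x-x^*)\le B_1+14t$. Therefore

$$\mathrm E[Y^2B_2^3]\lesssim m^2\mathrm EB^4+\big(\mathrm E[Y^2B_1^2]+t^2\mathrm EY^2\big)\kappa/t\lesssim\Lambda.$$

(iii). Put $G=\sum_{k\le\eta}Y_k(\eta-k)$. Then

$$\sum_{j\le\eta}(\alpha_j-\overline\alpha)=\sum_{k\le\eta}(Y_k-m)+G-q_1\eta.$$

By Wald's second identity and (6.5),

$$s^2\le3\,\mathrm{Var}\,Y+3\,\mathrm EG^2/\overline\eta+3q_1^2(1+2\kappa).$$

Only the middle term remains. With $\tau=\tau(y)$, define

$$G_1(y)=\mathrm E\tau^2,\qquad G_2(y)=\mathrm E\Big[\tau\sum_{j=1}^{\tau}Y_j(\tau-j)\Big].$$

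Expanding the square and averaging over the BP gives

$$\mathrm EG^2/\overline\eta=\mathrm E[Y^2G_1(W+X)]+2\,\mathrm E[YG_2(W+X)]. \tag{6.7}$$

By Lemma 6.1, the first term is

$$\lesssim t^2\mathrm E[Y^2;W+X>0]+\mathrm EY^2\,\mathrm EZ^2+\mathrm E[Y^2B^2].$$

This is $\lesssim\Lambda$, by part (ii) and because $\mathrm E[Y^2;W+X>0]\le2\,\mathrm{Var}\,Y+2m^2p$.

For the second term, write $\tau(\tau-j)=j(\tau-j)+(\tau-j)^2$. The Markov property gives

$$G_2(y)=\mathrm E\sum_{j=1}^{\tau}Y_j\big[jR(y+S_j)+G_1(y+S_j)\big].$$

Now $R(y+S_j)\le R(y+S_{j-1})+24t+B^{(j)}$, where $B^{(j)}$ is the value of $B$ for customer $j$. The pair $(Y_j,B^{(j)})$ is independent of $S_{j-1}$ and of $\{\tau\ge j\}$. Using Lemma 6.1(iv), with $R^*$ as in its proof, we get

$$G_2(y)\lesssim m\,\mathrm E\big[\tau^2(R^*+t)+\tau(R^{*2}+t^2+\mathrm EZ^2)\big]+\mathrm E[YB]\,G_1(y)+\mathrm E[YB^2]\,R(y).$$

By Young's inequality and Lemma 6.1(iv), the first expectation is $\lesssim R(y)^3+\mathrm EZ^3+t^2R(y)$. Hence

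$$\mathrm E[YG_2(W+X)]\lesssim mq_3+m^2\mathrm EZ^3+mt^2q_1+\mathrm E[YB](q_2+m\mathrm EZ^2)+\mathrm E[YB^2]\,q_1.$$

Each term is $\lesssim\Lambda$ by part (i). □

**Lemma 6.3** $t^2\,\mathrm{Var}\,Y\le4V$ *and* $\Lambda\lesssim V+m^2t^2\kappa$.

*Proof.* Call $g(x,v)$ monotone if it is nondecreasing in $x$ and nonincreasing in $v$. By Harris's inequality, $\|g+g'\|_*\ge\|g\|_*$ when $g$ and $g'$ are monotone. Set

$$\omega(y)=\sum_{n\ge0}(n+1)P\{y+S_n>0\},\qquad \chi(y)=\mathrm E[Y_1\omega(y+X_1)].$$

Separating $Y_1$ from the other summands in (2.2) gives

$$\psi=Y+Y\varphi(X)+\chi(X), \tag{6.8}$$

a sum of three monotone functions. We also use the fact that, for nondecreasing $g$ and an independent copy $\check x$ of $x$,

$$\mathrm{Var}\,g(x)=\mathrm E\big[((g(x)-g(\check x))^+)^2\big]\ge\tfrac12\mathrm E\big[((g(x)-g(x^*))^+)^2\big]. \tag{6.9}$$

(i). Let $g=Y(1+\varphi_1(x))$, so that $\mathrm{Var}\,g\le V$. Both factors are nonnegative and nondecreasing, so

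$$\mathrm{Cov}(g,Y)=\tfrac12\mathrm E[(g-\check g)(Y-\check Y)]\ge\tfrac12\mathrm E[(1+\varphi_1(x))(Y-\check Y)^2]\ge\tfrac t2\mathrm{Var}\,Y.$$

The Schwarz inequality gives the first assertion.

(ii). Markov's inequality gives $\varphi_1(x^*)\le2\kappa$. If $B_1>0$, then $\varphi_1(x)-\varphi_1(x^*)\ge B_1/4$. Applying (6.9) to $Y\varphi_1(x)$ yields $\mathrm E[Y^2B_1^2]\lesssim V$. By independence, $\mathrm E[Y^2B_2^2]\lesssim\kappa\,\mathrm EY^2\lesssim V+m^2\kappa$.

(iii). Let $y\ge y'$. A sum of $k$ distinct positive integers is at least $k^2/2$. Applied to the integers $n+1$ with $-y<S_n\le-y'$, this gives

$$\omega(y)-\omega(y')\ge\tfrac12(\varphi(y)-\varphi(y'))^2.$$

By the Schwarz inequality,

$$\chi(y)-\chi(y')\ge\frac1{2m}\big(\mathrm E[Y_1\varphi(y+X_1)]-\mathrm E[Y_1\varphi(y'+X_1)]\big)^2.$$

The first expectation is at least $m(\varphi(y)-1)$, by Harris's inequality. The second is at most $mR(y')+\overline\alpha-m$, by (6.4) and subadditivity. Thus

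$$\chi(y)-\chi(y')\ge\frac m2\big((R(y)-R(y')-\overline\alpha/m)^+\big)^2. \tag{6.10}$$

Let $z=8t+\overline\alpha/m$ and $\chi_1(x)=\mathrm E[\chi(X)|x]$. If $R_1>z$, then $x>x^*$, because $R(x^*-v^*)\le4\mathrm ER(X)\le4\kappa$. Since $\mathrm ER_2\le2\kappa$, the event $\{v\le v^*,\ R_2\le8t\}$ has probability at least $1/4$. Using (6.10) on this event, with $y=x-v$ and $y'=x^*-v$, we find

$$\chi_1(x)-\chi_1(x^*)\ge\frac m8(R_1-z)^2\quad\text{when }R_1>z.$$

By (6.9), $m^2\mathrm E[((R_1-z)^+)^4]\lesssim V$. Exchanging the roles of $x$ and $-v$ gives the same bound for $R_2$.

Finally, $B_i^4\le16((R_i-z)^+)^4+4z^2B_i^2$. By (6.6) and part (i),

$$m^2z^2\,\mathrm EB^2\lesssim m^2t^2\kappa+\kappa^2\,\mathrm{Var}\,Y\lesssim m^2t^2\kappa+V.$$

So $m^2\mathrm EB^4\lesssim V+m^2t^2\kappa$. □

The next lemma tests a threshold function against its own linear form, as Gotsman and Linial [9] do on the Boolean cube. Clipping at quantiles makes the test work for arbitrary distributions.

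**Lemma 6.4** *Let $\ell\ge1$ be an integer and $0<\delta<1/4$. There is a monotone function $\widetilde X=\widetilde x-\widetilde v$, with $\widetilde x$ a function of $x$ and $\widetilde v$ a function of $v$, and with variance $\widetilde\sigma^2>0$, whose partial sums satisfy*

$$\mathrm{Cov}(I_{[S_n>0]},\widetilde S_n)\ge\frac n2\sqrt{\frac\delta{5\ell}}\;\widetilde\sigma\,(\pi_n-6\delta)^+,\qquad n\le\ell.$$

*Here either $\pi_n=p_n$ for all $n$, or $\pi_n=1-p_n$ for all $n$.*

*Proof.* Let $\widetilde x$ be $x$ clipped to $[x_-,x_+]$, where $x_-$ and $x_+$ are quantiles of orders $\delta/\ell$ and $1-\delta/\ell$. Define $\widetilde v$ likewise. Since $v$ has a density, $\widetilde\sigma>0$.

Each endpoint carries mass at least $\delta/\ell$, so $(x_+-x_-)^2\le(2\ell/\delta)\mathrm{Var}\,\widetilde x$. Hence $|\widetilde X-\mathrm E\widetilde X|^2\le4\ell\widetilde\sigma^2/\delta$. The centered sums $Q_n=\widetilde S_n-\mathrm E\widetilde S_n$ therefore satisfy $\mathrm EQ_\ell^4\le(5/\delta)(\ell\widetilde\sigma^2)^2$. Hölder's inequality gives $\mathrm E|Q_\ell|\ge\widetilde\sigma\sqrt{\delta\ell/5}$. Since $Q_n/n$ is a reversed martingale,

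$$\Delta_n:=\mathrm EQ_n^+=\mathrm EQ_n^-\ge\frac n\ell\Delta_\ell\ge\frac n2\sqrt{\frac\delta{5\ell}}\;\widetilde\sigma.$$

Let $E_+$ be the event that $x_i>x_+$ or $v_i<v_-$ for some $i\le n$. Let $E_-$ be the event that $x_i<x_-$ or $v_i>v_+$ for some $i\le n$. Each has probability at most $2\delta$, and

$$-I_{E_-}\le I_{[S_n>0]}-I_{[\widetilde S_n>0]}\le I_{E_+}.$$

In the variables $x_i$ and $-v_i$, both $E_+$ and $Q_n$ are increasing, and $E_-$ is decreasing. Harris's inequality gives

$$\mathrm E\big[(I_{[S_n>0]}-I_{[\widetilde S_n>0]})Q_n\big]\ge-\mathrm E[Q_n^-;E_+]-\mathrm E[Q_n^+;E_-]\ge-4\delta\Delta_n.$$

Put $\widetilde p_n=P\{\widetilde S_n>0\}$, so that $|\widetilde p_n-p_n|\le2\delta$. Then

$$\mathrm E[I_{[\widetilde S_n>0]}Q_n]=(1-\widetilde p_n)\mathrm E\widetilde S_n^++\widetilde p_n\mathrm E\widetilde S_n^-.$$

This is at least $\widetilde p_n\Delta_n$ if $\mathrm E\widetilde X\le0$, and at least $(1-\widetilde p_n)\Delta_n$ otherwise. So the covariance is at least $(\pi_n-6\delta)\Delta_n$. It is also nonnegative, by Harris's inequality. □

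The last lemma is a bound for the Mann–Whitney statistic, of the kind studied in [2].

**Lemma 6.5** *If $0<p_1\le1/2$, then $\|I_{[x>v]}\|_*^2\ge p_1^{3/2}/8$.*

*Proof.* In quantile coordinates, $\{x>v\}$ is a lower set of the unit square with area $p_1$. Let $\lambda_1$ and $\lambda_2$ be the lengths of its vertical and horizontal sections. Then $\|I_{[x>v]}\|_*^2=\int_0^1(\lambda_1^2+\lambda_2^2)-2p_1^2$.

Let $d$ be the side of the largest square at the origin contained in the set. Then $\int_0^d(\lambda_1+\lambda_2)=p_1+d^2$, so

$$\int_0^1(\lambda_1^2+\lambda_2^2)\ge\frac{(p_1+d^2)^2}{2d}\ge\frac{8\sqrt3}9\,p_1^{3/2}.$$

It remains to note that $2p_1^2\le\sqrt2\,p_1^{3/2}$ and $8\sqrt3/9-\sqrt2>1/8$. □

**Proof of Theorem 3.2:**

The upper bound was proved with Theorem 2.2. By Lemmas 6.2 and 6.3, $s^2\lesssim V+m^2t^2\kappa$. It therefore suffices to prove

$$m^2t^2\kappa\sqrt p\lesssim V, \tag{6.11}$$

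which also shows that $V>0$. We may assume $V\le m^2t^2\kappa$. Lemma 6.3 then gives $\mathrm EB^4\lesssim t^2\kappa$.

(i). Suppose $\kappa\ge1$. Apply Lemma 6.2 and Theorem 3.1 to the same random walk with $Y\equiv1$. This gives $\sum n^2p_n\le C_1\kappa^3$ for an absolute constant $C_1$.

Take $\ell=\lceil(2+2\sqrt{C_1})\kappa\rceil$ and $\delta=\kappa/(24\ell)$. Then $\sum_{n\le\ell}p_n\ge3\kappa/4$ and $\sum_{n\le\ell}(1-p_n)\ge\kappa$. In either case of Lemma 6.4, $\sum_{n\le\ell}(\pi_n-6\delta)^+\ge\kappa/2$. The summands lie in $[0,1]$, so $\sum_{n\le\ell}n(\pi_n-6\delta)^+\ge\kappa^2/8$. Hence

$$\sum_{n\le\ell}\mathrm{Cov}(I_{[S_n>0]},\widetilde S_n)\gtrsim\kappa^{3/2}\widetilde\sigma.$$

By symmetry and the Schwarz inequality,

$$\mathrm{Cov}(h_n,\widetilde X)=\frac1n\mathrm E\big[(Y_1+\dots+Y_n)I_{[S_n>0]}Q_n\big]\ge m\,\mathrm{Cov}(I_{[S_n>0]},\widetilde S_n)-\widetilde\sigma\sqrt{\mathrm{Var}\,Y}.$$

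The function $\widetilde X$ is additive and monotone, and every term of $\psi$ is monotone. So

$$\widetilde\sigma\sqrt V\ge\mathrm{Cov}(\psi,\widetilde X)\ge\sum_{n\le\ell}\mathrm{Cov}(h_n,\widetilde X).$$

It follows that $m\kappa^{3/2}\lesssim\sqrt V+\ell\sqrt{\mathrm{Var}\,Y}\lesssim\sqrt V$, by Lemma 6.3. This proves (6.11).

(ii). Suppose $\kappa<1$, so that $t<2$. Lemma 6.1 gives $\mathrm EZ^3\lesssim\kappa$ and $\mathrm ER(X)^4\lesssim p_1+\mathrm EB^4\lesssim\kappa$. By (6.5) and Hölder's inequality,

$$\kappa=\mathrm EZ\lesssim p^{2/3}\kappa^{1/3},\qquad p\le\mathrm ER(X)\lesssim p_1^{3/4}\kappa^{1/4}.$$

Hence $\kappa\lesssim p$, and then $\kappa\lesssim p_1$. Since $p_n\ge p_1^n$ and $\kappa<1$, we have $p_1<1/2$.

As $h_1=YI_{[x>v]}$ is one of the monotone terms of $\psi$,

$$m\|I_{[x>v]}\|_*\le\|h_1\|_*+\sqrt{\mathrm{Var}\,Y}\lesssim\sqrt V.$$

Lemma 6.5 now gives $V\gtrsim m^2\kappa^{3/2}\ge m^2\kappa\sqrt p$, which proves (6.11). □

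**Proof of Theorem 3.3:**

(i). Let $x(\theta)=\theta+\xi$ at $\theta=1$, where $\xi=3$ with probability $q$ and $\xi=0$ otherwise. Let $v$ be uniform on $[2,3]$ with probability $q$, and uniform on $[5,6]$ otherwise.

Then $X\in[1,2]$ if both rare events occur, and $X\le-1$ otherwise. So $S_n>0$ requires at least $k=\lfloor n/3\rfloor+1$ double events. Thus $P\{S_n>0|x_1\}\le2^nq^{2k-1}$, and the bound improves to $2^nq^{2k}$ when $x_1$ is not rare. The same holds given $v_1$.

As $q\to0$, the conditional means of $\psi-1$ are therefore $O(q)$ on an event of probability $q$, and $O(q^2)$ elsewhere. Hence $V=O(q^3)$. On the other hand, $s^2\ge p_1=q^2$ by Theorem 3.1, and $q^2\le p\le\kappa=O(q^2)$.

(ii). Take Poisson arrivals of rate 1, and a service time of mean $1/2$ with a positive density on $(0,2)$. Then $p=1/2$ and $\mathrm EW=\mathrm Ex^2$. By Wald's identity, $R(y)=2(y+1)$ for $y>0$.

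Let $\Phi\ge0$ be a smooth bump supported in $(0,2)$, normalized by $m=1$, and let $h$ be its flow on a short parameter interval. Shrink the bump so that $\mathrm EY^2\to\infty$. The quantities $\overline\alpha$ and $\|\chi(X)\|_2$ remain bounded. By (6.8),

$$\sqrt V\le(1+\varphi(2))\|Y\|_2+O(1).$$

Keeping only the first term in (6.7) gives

$$s\ge\|Y\|_2\,\|R(W-v)\|_2-O(1).$$

Hence $\limsup V/s^2\le(7+2\mathrm Ex^2)^2/\mathrm ER(W-v)^2$. Now let $\mathrm Ex^3\to\infty$ with $\mathrm Ex^2$ bounded. By the Pollaczek–Khinchine formula, $\mathrm EW^2\to\infty$, so this bound tends to 0. □

**Proof of Theorem 4.1:**

Constants may now depend on the family, but not on $\theta$. As in (6.1), for every $k$,

$$P\{S_j>0\text{ for some }j\ge n\}=O\big((\varepsilon^2n)^{-k}\big). \tag{6.12}$$

(i). First replace $Y$ by 1. If $\varepsilon^2n\to u>0$, the central limit theorem gives $p_n\to P\{\varsigma\mathcal N>\sqrt u\}$, with $\mathcal N$ standard normal. By Theorem 3.1, (6.12) and dominated convergence,

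$$\varepsilon^6s^2\to\int_0^\infty u^2P\{\varsigma\mathcal N>\sqrt u\}\,du=\tfrac13\varsigma^6\,\mathrm E(\mathcal N^+)^6=\tfrac52\varsigma^6.$$

In this case $\psi=1+\omega(X)$. If $d_n$ is the density of $S_n$, then

$$\omega(y)-\omega(0)=I_{[y>0]}+\int_{-y}^0\sum_{n\ge1}(n+1)d_n(z)\,dz.$$

Since $v$ has a bounded density, the normalized density of $v_1+\dots+v_n$ converges uniformly to the normal density. Convolving with the service times shows that, when $\varepsilon^2n\to u$,

$$\sqrt n\,d_n(z)\to(2\pi\varsigma^2)^{-1/2}e^{-u/(2\varsigma^2)},$$

locally uniformly in $z$.

For $n\ge2$, split $S_n$ into two halves. If $S_n=z$, one half deviates from its mean by at least $|z+\varepsilon n|/2$. The other has density $O(n^{-1/2})$. Hence, for every $k$,

$$d_n(z)=O\big(n^{-1/2}(1+|z+\varepsilon n|/\sqrt n)^{-k}\big).$$

Treating $n\le2|z|/\varepsilon$ and $n>2|z|/\varepsilon$ separately gives $\varepsilon^3\sum_n(n+1)d_n(z)=O(1+|z|^{3/2})$. By dominated convergence, locally uniformly in $y$,

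$$\varepsilon^3(\omega(y)-\omega(0))\to y\int_0^\infty\frac{\sqrt u\,e^{-u/(2\varsigma^2)}}{\sqrt{2\pi\varsigma^2}}\,du=\varsigma^2y,$$

and the left side is $O(1+|y|^{5/2})$. So $\varepsilon^3(\omega(X)-\omega(0))-\varsigma^2X\to0$ in $L^2$. Since $\|X\|_*\to\varsigma$, we obtain $\varepsilon^6V\to\varsigma^6$.

(ii). It remains to show that replacing $Y$ by the constant $m$ changes $\sqrt V$ and $s$ by $O(\varepsilon^{-2})$. Put $H_n=\sum_{i\le n}(Y_i-m)$.

The change in $h_n$ is $\mathrm E[H_nI_{[S_n>0]}|x_1,v_1]$. By symmetry and Bessel's inequality, its variance is at most $\mathrm E[H_n^2;S_n>0]/n=O(\sqrt{p_n})$. By (6.12), $\sum_np_n^{1/4}=O(\varepsilon^{-2})$. This settles $\sqrt V$.

The change in the sum over a BP is $\sum_{j\le\eta}(H_j-\mathrm EH)$. Here $H$ is the sum of $Y_i-m$ over the last $A$ customers, and $A$ is the stationary rank of a customer in its BP. Two applications of the Schwarz inequality give

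$$\frac1{\overline\eta}\mathrm E\Big(\sum_{j\le\eta}(H_j-\mathrm EH)\Big)^2\le\Big(\frac{\mathrm E\eta^3}{\overline\eta}\Big)^{1/2}\big(\mathrm E(H-\mathrm EH)^4\big)^{1/2}.$$

The probability $P\{A>n\}$ is bounded by (6.12). So $\mathrm E\eta^3/\overline\eta\le3\mathrm EA^2=O(\varepsilon^{-4})$, and

$$\mathrm EH^4\le\sum_{j\ge0}P\{A>2^{j-1}\}^{1/2}\Big(\mathrm E\max_{i\le2^j}H_i^8\Big)^{1/2}=O(\varepsilon^{-4}).$$

Hence $s$ also changes by $O(\varepsilon^{-2})$. Since $m\to m_b>0$, the theorem follows from part (i). □
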